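# Local Fidelity Without the Explanation: Near-Optimal Query Complexity on Every Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

GLIME lets a user choose the distribution from which a local linear explanation is fitted, and judges the choice by the explanation's fidelity on a neighborhood of the input. With $d$ features, computing one explanation takes $\Omega(d)$ model queries. We show that its fidelity can be determined far more cheaply. For all log-concave samplers and neighborhoods, the number of queries is independent of $d$. For atomless subgaussian ones it is $\Theta(\epsilon^{-2})$ at accuracy $\epsilon$. The model is only assumed to be bounded.

Our main theorem treats the Gaussian sampler on an arbitrary neighborhood. It identifies a parameter $K$ of the neighborhood, its Gaussian index, such that $K^{2/3}$ queries are necessary and sufficient, up to logarithms and the dependence on the accuracy. This characterizes the neighborhoods with dimension-free cost. The hardest neighborhoods cost $\tilde\Theta(d^{1/3})$ queries, and only adaptive algorithms attain this rate.

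## 1 Introduction

Will a linear explanation of this prediction be any good? On which neighborhood? Which sampling distribution should produce it? A user of LIME [16] needs these answers before trusting an explanation, and preferably before paying for one.

Tan, Tian and Li [18] made these questions central. Their framework, GLIME, treats the sampler as a design choice, with binomial, Gaussian, Laplace and uniform versions. It also separates the sampler from the neighborhood on which the explanation is judged. Their experiments on $\ell_1$, $\ell_2$ and $\ell_\infty$ balls show that the best sampler depends on the neighborhood, and they advise users to choose accordingly.

The direct way to follow this advice is to compute an explanation for each candidate and then test it. That costs $\Omega(d)$ queries per candidate. Known shortcuts use order $\sqrt d$ samples [6, 10], or require the sampler and the neighborhood to be the same special distribution, such as the Gaussian or the uniform distribution on the Boolean cube [13].

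We determine what measuring fidelity really costs. Our contributions are as follows:

- We reduce any sampler to the Gaussian one, at a price given by its *Gaussian index* $K$.
- We estimate fidelity, explained variance and the distance between explanations with a dimension-free number of queries. This covers all four GLIME samplers and all log-concave neighborhoods.
- For the Gaussian sampler, we prove upper and lower bounds of order $K^{2/3}$ on **every** neighborhood. The lower bound holds against all adaptive randomized algorithms.
- We show that choosing the best Gaussian width costs $\tilde\Theta(\sqrt d)$ queries, which is less than one explanation.

## 2 Preliminary

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ denote positive absolute constants that may change from line to line. The accuracy $\epsilon$ is always below a small absolute constant.

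A *model* is a Borel function $f:\mathbb R^d\to[-1,1]$ of the centered and rescaled perturbation. A *neighborhood* is a distribution $\mathcal Q$ with mean zero and covariance $\Sigma_{\mathcal Q}\preceq I$. A *sampler* is a neighborhood with covariance $I$. We put
$$w_{\mathcal Q}(f)=\mathbb E_{X\sim\mathcal Q}[f(X)X],\qquad\text{so that}\qquad |w_{\mathcal Q}(f)|\le\|f\|_{L^2(\mathcal Q)}.\tag{1}$$

The Gaussian noise operator is $O_\rho f(z)=\mathbb E_{\xi\sim\gamma}f(\rho z+\sqrt{1-\rho^2}\,\xi)$. It multiplies the degree-$k$ Hermite component $\Pi_kf$ by $\rho^k$. Note that $\Pi_1f=\langle w_\gamma(f),\cdot\rangle$.

### 2.2 A brief introduction to GLIME and its fidelity

GLIME fits a linear function to $f$ by least squares under a sampler $\mathcal P$, with the sample weights absorbed into $\mathcal P$. We include an intercept and consider the large-sample limit, in which the ridge term vanishes. The intercept is then $b=\mathbb E_{\mathcal P}f$ and the explanation is $w_{\mathcal P}=w_{\mathcal P}(f)$. For $\mathcal P=\gamma$ this is GLIME-Gauss, whose limit agrees with SmoothGrad [17, 18].

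We measure fidelity on $\mathcal Q$ by the squared error
$$\mathcal L(f)=\mathbb E_{\mathcal Q}\big(f(X)-b-\langle w_{\mathcal P},X\rangle\big)^2=\mathbb E_{\mathcal Q}(f-b)^2-2\langle w_{\mathcal P},w_{\mathcal Q}\rangle+w_{\mathcal P}^\top\Sigma_{\mathcal Q}w_{\mathcal P}.\tag{2}$$
Since $b^2+|w_{\mathcal P}|^2\le1$, we have $0\le\mathcal L\le4$. When $\mathcal Q=\mathcal P$, the usual score is $R^2=|w_{\mathcal P}|^2/\operatorname{Var}_{\mathcal P}f$.

Let $N_\epsilon(\mathcal P,\mathcal Q)$ be the least $n$ such that some randomized adaptive algorithm, using at most $n$ values of $f$, achieves $\mathbb E|\hat{\mathcal L}-\mathcal L(f)|\le\epsilon$ for every model $f$. The algorithm knows $\mathcal P$ and $\mathcal Q$.

### 2.3 Computing the explanation is expensive

For $f=\operatorname{sign}\langle\theta,\cdot\rangle$ with $|\theta|=1$, we have $w_\gamma(f)=\sqrt{2/\pi}\,\theta$. Each query returns one bit, and locating $\theta$ to small constant error takes $\Omega(d)$ bits. A cheaper measurement of fidelity must therefore avoid learning the explanation.

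## 3 A general reduction: the Gaussian index

### 3.1 The definition of the index

For a random vector $Y$, let $\|Y\|_*=\sup_{|\theta|\le1}\mathbb E|\langle\theta,Y\rangle|$. A *signed coupling* of $\mathcal Q$ is a triple $(X,G,S)$ with $X\sim\mathcal Q$, $G\sim\gamma$ and $|S|\le1$, under any joint law. Random rounding makes $S$ a sign without changing $\mathbb E[SG\mid X]$.

**Definition 3.1.** A number $K\ge1$ is *$\eta$-admissible* for $\mathcal Q$ if some signed coupling satisfies
$$\big\|X-K\,\mathbb E[SG\mid X]\big\|_*\le\eta .$$
The *Gaussian index* $K_\eta(\mathcal Q)$ is the infimum of the $\eta$-admissible numbers.

Every number above $K_\eta(\mathcal Q)$ is admissible, because $S$ can be scaled down. Informally, the index is the best subgaussian constant that $X$ can be given by a correction that is small in each direction.

### 3.2 Every explanation is nearly a Gaussian explanation

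**Lemma 3.2.** *Let $K$ be $\eta$-admissible for $\mathcal Q$, and let $\|A\|_{\rm op}\le1$. There is a randomized procedure that, given $z$, queries $f$ once and returns a number in $[-1,1]$, whose mean $\tilde f(z)$ satisfies*
$$|Kw_\gamma(\tilde f)-Aw_{\mathcal Q}(f)|\le\eta.$$

*Proof.* Let $Z=AG+(I-AA^\top)^{1/2}\xi$ with an independent $\xi\sim\gamma$, so that $Z\sim\gamma$. Draw $(X,S)$ from its conditional law given $Z=z$, and return $Sf(X)$. Then $w_\gamma(\tilde f)=A\,\mathbb E[f(X)\mathbb E[SG\mid X]]$. Finally, $|\mathbb E[f(X)Y]|\le\|Y\|_*$ for every $Y$. ∎

### 3.3 The index of common neighborhoods

Let $\mathcal B_\sigma$ be the standardized GLIME-Binomial distribution. It removes each feature independently with probability $1/(1+e^{1/\sigma^2})$.

**Proposition 3.3.** *Let $X\sim\mathcal Q$, $B\ge1$ and $0<\eta\le1$.*

1. *If the coordinates are independent and bounded by $B$, then $K_0\le2B$. For the Laplace sampler, $K_\eta\le C\log(2/\eta)$.*
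2. *If $\mathbb P(|\langle\theta,X\rangle|>t)\le2e^{-t^2/2B^2}$ for all unit $\theta$ and all $t>0$, then $K_0\le CB$.*
3. *If $\operatorname{Var}_{\mathcal Q}h\le C_P\,\mathbb E_{\mathcal Q}|\nabla h|^2$ for all smooth $h$, then $K_\eta\le\max(1,\sqrt{C_P/\eta})$. For log-concave $\mathcal Q$, $K_\eta\le C/\sqrt\eta$.*
4. *Always $K_\eta\le2\sqrt d/\eta$.*
5. *If $\mathcal Q$ is supported on $M$ points of norm $\sqrt d$, then $K_{1/10}\ge c\sqrt{d/\log 2M}$.*
6. *If $\sigma\le1$ and $d\ge1+e^{1/\sigma^2}$, then $c\sigma e^{1/(2\sigma^2)}\le K_{1/10}(\mathcal B_\sigma)\le K_0(\mathcal B_\sigma)\le2e^{1/(2\sigma^2)}$.*

## 4 The query complexity of local fidelity

### 4.1 Fidelity can be measured at a dimension-free cost

**Theorem 4.1.** *Let $\mathcal P,\mathcal Q$ be neighborhoods, and write $K_{\mathcal P}=K_{c\epsilon}(\mathcal P)$ and $K_{\mathcal Q}=K_{c\epsilon}(\mathcal Q)$. For models $f,g$ and $\|A\|_{\rm op}\le1$, the number $\langle w_{\mathcal P}(f),Aw_{\mathcal Q}(g)\rangle$ can be estimated with mean absolute error $\epsilon$ from $CK_{\mathcal P}^2K_{\mathcal Q}^2\epsilon^{-2}$ non-adaptive queries. If $\mathcal P$ is a sampler, then*
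$$N_\epsilon(\mathcal P,\mathcal Q)\le CK_{\mathcal P}^2(K_{\mathcal P}^2+K_{\mathcal Q}^2)\,\epsilon^{-2}.$$
*If $\mathcal P$ is also atomless, then $N_\epsilon(\mathcal P,\mathcal Q)\ge c\epsilon^{-2}$.*

With Proposition 3.3 this gives the following bounds, uniformly in $d$.

| Sampler | Neighborhood | Queries |
|---|---|---|
| Gauss or Uniform | itself, an $\ell_2$ ball or an $\ell_\infty$ ball | $\Theta(\epsilon^{-2})$ |
| Binomial, fixed $\sigma$ | the same | $O_\sigma(\epsilon^{-2})$ |
| Laplace | the same | $O(\epsilon^{-2}\log^4(1/\epsilon))$ |
| Gauss | any log-concave, such as an $\ell_1$ ball | $O(\epsilon^{-3})$ |
| any log-concave | any log-concave | $O(\epsilon^{-4})$ |

The theorem also estimates $|w_{\mathcal P}(f)-w_{\mathcal Q}(g)|^2$. Changing LIME's reference image changes the model as a function of the mask. So sensitivity to the reference, another concern of [18], can be measured without computing either explanation.

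### 4.2 The Gaussian index determines the cost on every neighborhood

Our main result shows that the index is the true source of difficulty, and identifies its exponent.

**Theorem 4.2.** *For every dimension $d$ and every neighborhood $\mathcal Q$,*
$$c\,\epsilon^{4/3}\,K_{100\epsilon}(\mathcal Q)^{2/3}\ \le\ N_\epsilon(\gamma,\mathcal Q)\ \le\ \epsilon^{-C}\,K_{c\epsilon}(\mathcal Q)^{2/3}\log^3\!\big(2K_{c\epsilon}(\mathcal Q)\big).$$
*Non-adaptive algorithms need at least $c\,\epsilon^2K_{100\epsilon}(\mathcal Q)$ queries.*

The algorithm first queries $n$ points of the neighborhood. It uses the answers to steer a Gaussian vector, whose mean moves by about $(n/K)\,w_{\mathcal Q}$. It then queries $n$ such steered vectors, reusing the same first-round answers. A signal of size $n/K$ now competes with noise of size $n^{-1/2}$, which gives $n=K^{2/3}$. The difficulty is to keep each steered vector nearly Gaussian, since $f$ is arbitrary on atypical points.

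Combining the theorem with Proposition 3.3 gives three consequences.

**Corollary 4.3.**

1. *A family of neighborhoods, of any dimensions, satisfies $\sup_{\mathcal Q}N_\epsilon(\gamma,\mathcal Q)<\infty$ for all $\epsilon>0$ if and only if $\sup_{\mathcal Q}K_\eta(\mathcal Q)<\infty$ for all $\eta>0$.*
2. *For fixed small $\epsilon$, the supremum of $N_\epsilon(\gamma,\mathcal Q)$ over neighborhoods in $\mathbb R^d$ is $\tilde\Theta(d^{1/3})$. The uniform distribution on the single-feature perturbations $\pm\sqrt d\,e_i$ attains this rate. On it, non-adaptive algorithms need $\Omega(\sqrt{d/\log d})$ queries.*
3. *For fixed small $\epsilon$, $\sigma\le1$ and $d\ge1+e^{1/\sigma^2}$, the cost $N_\epsilon(\gamma,\mathcal B_\sigma)$ on LIME's own neighborhood is $e^{1/(3\sigma^2)}$, up to factors polynomial in $1/\sigma$.*

### 4.3 Choosing the width is cheaper than explaining

Let $\mathcal L_\sigma$ be the squared error on $\mathcal Q$ of the affine least-squares fit under $\mathcal N(0,\sigma^2I)$.

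**Corollary 4.4.** *With $CK_{c\epsilon}(\mathcal Q)^2\epsilon^{-3}\sqrt d\log(d/\epsilon)$ queries one can find, with probability $2/3$, a width that minimizes $\mathcal L_\sigma$ over $[1/2,2]$ to within $\epsilon$. This task needs $\Omega(\sqrt d)$ queries even when $\mathcal Q$ is uniform on $\{\pm1\}^d$.*

## 5 Related work

**Local fidelity.** Laugel et al. [12] evaluate surrogates on balls around the input, and Burger [3] stresses the dependence on the evaluation distribution. OptiLIME [21] tunes the kernel width by refitting explanations. The sample bounds of [18] and the information limits of [8] concern computing the explanation itself.

**Estimating without learning.** Dicker [5] and Kong and Valiant [10] estimate explained variance from $O(\sqrt d)$ independent samples, which is optimal for such samples. Harms [6] estimates inner products of the kind in Theorem 4.1 from $O(\sqrt d/\epsilon^2)$ samples, for rotation-invariant distributions. Matulef et al. [13] estimate the degree-one weight with $O(\epsilon^{-4})$ queries on Gaussian space and on the Boolean cube. Theorem 4.1 improves this to $O(\epsilon^{-2})$ and extends it to pairs of different subgaussian distributions. We know of no earlier result like Theorem 4.2.

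**Techniques.** We borrow the following ideas.

- The statistic in B.2 is the Forrelation statistic of Aaronson and Ambainis [1]. They also bound adaptive tests of weakly correlated Gaussians. Their bound depends on the number of available queries, which is uncontrolled here.
- Gaussian couplings of subgaussian vectors are due to van Handel [19], building on Talagrand and J. Liu. Our Poincaré argument is close to the maximal-correlation estimates in [9].
- Combining log-concave conditional laws with Caffarelli's theorem [4] is due to Hua, Song and Tudose [7]. We add a displacement bound and use the resulting maps to steer queries.
- The filter in Lemma B.2 is Pisier's device for the Gaussian projection [14]. The rounding in B.4 is Krivine's [11].

## 6 Conclusion

The fidelity of a local explanation is much cheaper to obtain than the explanation. Its cost is dimension-free for the samplers and neighborhoods used in GLIME. For the Gaussian sampler, the two-thirds power of the Gaussian index governs the cost on every neighborhood.

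## A More discussions

### A.1 Scope of the results

All errors are additive and refer to the large-sample explanation. We count model queries only. The couplings for the four GLIME samplers are explicit and act coordinate by coordinate, but we make no running-time claim for general neighborhoods.

The dependence on $\epsilon$ in Theorem 4.2 is not sharp. For arbitrary non-Gaussian samplers, we prove only Theorem 4.1.

### A.2 Known results used in the proofs

**(F1)** [19, Corollary 1.2]. A centered vector satisfying the hypothesis of Proposition 3.3(2) can be coupled with $G\sim\gamma$ so that $X=CB\,\mathbb E[G\mid X]$.

**(F2)** [2, Theorem 1.1]. A log-concave distribution with covariance $\Sigma$ has Poincaré constant at most $C\|\Sigma\|_{\rm op}$.

**(F3)** [7, Proposition 3.3]. Let $W$ take finitely many values, and suppose that $2W=\mathbb E[G\mid W]$ for some $G\sim\gamma$. Then $\gamma=\sum_v\mathbb P(W=v)\gamma_v$, where each $\gamma_v$ is a probability measure with mean $v$ and $d\gamma_v/d\gamma$ is log-concave.

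**(F4)** [4]. If $d\nu/d\gamma$ is log-concave, the Brenier map $T$ from $\gamma$ to $\nu$ is 1-Lipschitz. Its Jacobian is symmetric with $0\preceq\nabla T\preceq I$ almost everywhere.

**(F5)** The little Grothendieck theorem [15]. For an integrable random vector $Y$, there is a random variable $m\ge0$ on the same space with $\mathbb Em=1$ and $\mathbb E[YY^\top/m]\preceq\frac\pi2\|Y\|_*^2I$, where $0/0=0$.

Theorems 4.1 and 4.2 do not use (F1) or (F2).

## B Proofs

### B.1 Proof of Proposition 3.3

**Part 1.** Draw conditionally independent signs $s_i$ with $\mathbb E[s_i\mid X]=X_i/B$. Unconditionally they are independent and uniform. With an independent $\xi\sim\gamma$, put $G_i=s_i|\xi_i|$. Then $G\sim\gamma$ and $\mathbb E[G\mid X]=\sqrt{2/\pi}\,X/B$.

For the Laplace sampler, apply this to $X_i\mathbf 1\{|X_i|\le B\}$ with $B=C\log(2/\eta)$. The remainder has independent centered coordinates of variance at most $\eta^2$.

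**Part 2.** This is (F1).

**Part 3.** Let $Y=X+s\xi$ with an independent $\xi\sim\gamma$. Given $Y$, draw $G$ afresh from the conditional law of $\xi$. Then $G\sim\gamma$ and
$$s\,\mathbb E[G\mid X]=\mathbb E\big[Y-\mathbb E[X\mid Y]\,\big|\,X\big]=X-\mathbb E\big[\mathbb E[X\mid Y]\,\big|\,X\big].$$
For a unit vector $\theta$, let $g(Y)=\mathbb E[\langle\theta,X\rangle\mid Y]$ and $h(x)=\mathbb Eg(x+s\xi)$. The error in direction $\theta$ is $h(X)$, which has mean zero. Since $\nabla h(x)=s^{-1}\mathbb E[g(x+s\xi)\xi]$, the Poincaré inequality and (1) give
$$\|h\|_2^2\le C_Ps^{-2}\,\mathbb Eg(Y)^2=C_Ps^{-2}\,\mathbb E[\langle\theta,X\rangle h(X)]\le C_Ps^{-2}\|h\|_2 .$$
Take $s=\max(1,\sqrt{C_P/\eta})$. The log-concave case follows from (F2).

**Part 4.** Let $R=\sqrt d/\eta$, take $G$ independent of $X$, and put $S=R^{-1}|X|\,\mathbf 1\{|X|\le R\}\operatorname{sign}\langle X,G\rangle$. Then $\sqrt{\pi/2}\,R\,\mathbb E[SG\mid X]=X\mathbf 1\{|X|\le R\}$. The remainder has $*$-norm at most $\mathbb P(|X|>R)^{1/2}\le\eta$.

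**Parts 5 and 6.** Let $Y=X-K\mathbb E[SG\mid X]$ satisfy $\|Y\|_*\le1/10$. Averaging over an independent $\xi\sim\gamma$ gives $\mathbb E|Y|=\sqrt{\pi/2}\,\mathbb E|\langle\xi,Y\rangle|\le0.13\sqrt d$. So for every bounded $u=u(X)$,
$$\mathbb E\langle u,X\rangle\le0.13\sqrt d\,\sup|u|+K\,\mathbb E|\langle u,G\rangle|.\tag{3}$$
For part 5, take $u=X$ and use $\mathbb E|\langle X,G\rangle|\le\sqrt{2d\log2M}$.

For part 6, let $q$ be the removal probability, so that $dq\ge1$. A removed coordinate equals $-\sqrt{(1-q)/q}=-e^{1/(2\sigma^2)}$, and part 1 gives the upper bound. Let $-u$ be the indicator vector of the removed features if there are at most $5dq$ of them, and zero otherwise.

Given that feature $i$ is removed, the first case has probability at least $3/4$ by Markov's inequality. Hence $\mathbb E\langle u,X\rangle\ge d\sqrt q/2$. Also $|u|\le\sqrt{5dq}$. A standard normal variable has absolute integral at most $Cq\sqrt{\log(e/q)}$ over an event of probability $q$, so $\mathbb E|\langle u,G\rangle|\le Cdq\sqrt{\log(e/q)}$. Now (3) gives $K\ge c/\sqrt{q\log(e/q)}$. ∎

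### B.2 Proof of Theorem 4.1

**Reduction.** Apply Lemma 3.2 to $(\mathcal P,f,I)$ and to $(\mathcal Q,g,A)$, with $\eta=\epsilon/6$ and admissible numbers $K,K'$ within a factor two of the indices. The target differs from $KK'\langle w_\gamma(\tilde f),w_\gamma(\tilde g)\rangle$ by at most $3\eta$.

Put $F=O_\rho\tilde f$ and $F'=O_\rho\tilde g$ with $\rho=2^{-1/2}$. These functions are bounded by 1. They are 1-Lipschitz, because $\nabla F(z)=\mathbb E[\tilde f(\rho z+\rho\xi)\xi]$. One query gives an unbiased answer in $[-1,1]$ for any of their values. It remains to estimate $\langle\Pi_1F,\Pi_1F'\rangle=\frac12\langle w_\gamma(\tilde f),w_\gamma(\tilde g)\rangle$.

**The estimator.** Let $n$ be a power of two, and let $H$ be the orthogonal Sylvester–Hadamard matrix. Its entries are $\pm n^{-1/2}$ and sum to $\sqrt n$. Draw independent $G_1,\dots,G_n\sim\gamma$ and set $G'_j=\sum_iH_{ij}G_i$. Obtain conditionally independent answers $y_i$ for $u_i=F(G_i)$ and $y_j'$ for $u_j'=F'(G'_j)$. Let $\Theta=y^\top Hy'/n$.

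**Bias.** The vectors $G_i$ and $G'_j$ have correlation $H_{ij}$, so
$$\mathbb E\Theta=\sum_{k\ge0}\Big(\frac1n\sum_{i,j}H_{ij}^{k+1}\Big)\langle\Pi_kF,\Pi_kF'\rangle .$$
The coefficient is 1 for $k=1$ and has absolute value at most $n^{-1/2}$ otherwise. By Cauchy–Schwarz, the bias is at most $n^{-1/2}$.

**Variance.** The vectors $u,u'$ have norm at most $\sqrt n$ and are 1-Lipschitz functions of $(G_i)_i\in\mathbb R^{nd}$. Thus $u^\top Hu'/n$ is $2n^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, its variance is at most $4/n$.

The rest of $\Theta$ is $(y-u)^\top Hy'/n+u^\top H(y'-u')/n$. These two terms are conditionally centered and orthogonal, and each has second moment at most $1/n$. So the mean squared error is at most $7/n$, and $2KK'\Theta$ has the required accuracy once $n\ge CK^2K'^2\epsilon^{-2}$.

For the fidelity, apply this to the last two terms of (2). Estimate $b$, $\mathbb E_{\mathcal Q}f$ and $\mathbb E_{\mathcal Q}f^2$ by sample averages.

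**Lower bound.** Let the atoms of $\mathcal Q$ have total mass $a$, and set $f=1$ on them. Partition the rest of $\mathbb R^d$ into finitely many cells of $(\mathcal P+\mathcal Q)$-mass at most $t$. Give the cells independent Bernoulli$(\beta)$ values. Then $\mathbb E|w_{\mathcal P}|^2\le td$. So as $t\to0$, in probability,
$$\mathcal L(f)\to a(1-\beta)^2+(1-a)\beta(1-\beta).$$
This limit has derivative at most $-1/3$ on $[2/3,5/6]$. An $\epsilon$-accurate algorithm therefore distinguishes $\beta=2/3$ from $\beta=2/3+60\epsilon$ with constant advantage. Each query reveals at most one new Bernoulli variable, so $c\epsilon^{-2}$ queries are needed. ∎

### B.3 Proof of the upper bound in Theorem 4.2

The first lemma moves a Gaussian vector by $W$ on average. It preserves the Gaussian law and barely changes any fixed linear function.

**Lemma B.1.** *Let $W$ be as in (F3), and let $Z\sim\gamma$ be independent of $W$. There are maps $T_v$ such that $T_W(Z)\sim\gamma$, $\mathbb ET_v(Z)=v$, and*
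$$\mathbb E\langle\theta,T_W(Z)-Z\rangle^2\le2\,\mathbb E\langle\theta,W\rangle^2\quad\text{for all }\theta.$$

*Proof.* Let $T_v$ be the Brenier map from $\gamma$ to $\gamma_v$. The first two claims are immediate. For $|\theta|=1$, (F4) and the Gaussian Poincaré inequality give
$$\operatorname{Var}\langle\theta,T_v(Z)-Z\rangle+\operatorname{Var}\langle\theta,T_v(Z)\rangle\le\mathbb E\,\theta^\top\big[(I-\nabla T_v)^2+(\nabla T_v)^2\big]\theta\le1 .$$
Averaged over $v$, the second variance equals $1-\mathbb E\langle\theta,W\rangle^2$. So the first averages to at most $\mathbb E\langle\theta,W\rangle^2$. Add the squared means. ∎

**Lemma B.2.** *Let $L\ge1$ be an integer, $0<r<1$ and $\lambda=r/L$. There is a random pair $(\rho,\omega)\in[-r,r]\times[-1,1]$ with $\mathbb E[\omega\rho^k]=\lambda\mathbf 1\{k=1\}$ for $0\le k\le L$. The operator $R=\mathbb E[\omega O_\rho]$ satisfies*
$$\|R\varphi-\lambda\Pi_1\varphi\|_2\le r^L\|\varphi\|_2.$$

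*Proof.* By Bernstein's inequality, $|\lambda p'(0)|\le\max_{[-r,r]}|p|$ for polynomials of degree at most $L$. By Hahn–Banach, this functional is represented by a signed measure on $[-r,r]$ of total variation at most 1. This measure gives the pair. For $k>L$ we have $|\mathbb E[\omega\rho^k]|\le r^L$. ∎

Write $w=w_\gamma(f)$. By Theorem 4.1, every term of (2) except $\langle w,w_{\mathcal Q}\rangle$ costs $O(\epsilon^{-2})$ queries. Given an $\epsilon$-admissible $K$, we estimate this remaining term with error $C\epsilon$. Rescaling $\epsilon$ then gives the theorem.

We (1) prepare the coupling, (2) define the algorithm, (3) show that its chain stays nearly Gaussian, (4) compute the drift of the chain, and (5) add up the errors.

**Preparing the coupling.** By increasing $K$, assume that $K\ge C_1\epsilon^{-100}$ for a large constant $C_1$. This costs only a factor $\epsilon^{-C}$ in the final bound.

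Let $U=\mathbb E[SG\mid X]$, so that $\|KU\|_*\le2$. Take $m=m(X)$ from (F5) for $KU$, and replace $S$ by zero on the event $\{m>\epsilon^{-2}\}$. This event has probability at most $\epsilon^2$. The new $U$ therefore satisfies $\|X-KU\|_*\le2\epsilon$ and $\mathbb EUU^\top\preceq2\pi(\epsilon K)^{-2}I$.

Let $2V(X)$ be the conditional expectation of $U$ on a sufficiently fine finite partition of $\mathbb R^d$. With $\delta=2/(\epsilon K)$ and $\mu=\mathbb E[f(X)V(X)]$, we get
$$\mathbb EVV^\top\preceq\delta^2I,\qquad|\mu|\le\delta,\qquad|w_{\mathcal Q}-2K\mu|\le3\epsilon.\tag{4}$$
Round $S$ to a sign, and let $s$ be an independent uniform sign. Then $sSG\sim\gamma$ and $\mathbb E[sSG\mid sV]=2sV$. So Lemma B.1 applies to $W=sV(X)$ and gives maps $T_v$, which do not depend on $f$.

**The algorithm.** Use Lemma B.2 with the parameters
$$L=\lceil3\log_2K\rceil,\qquad r=\frac{\epsilon^2}L,\qquad\lambda=\frac rL,$$
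and set
$$n=\Big\lceil\Big(\frac K{\epsilon\lambda^2}\Big)^{2/3}\Big\rceil,\qquad M=\frac{2K}{n\lambda^2}.$$
For large $C_1$, both $L$ and $1/\epsilon$ are at most $K^{1/100}$. Consequently $K^{2/3}\le n\le K^{3/4}$ and $\zeta:=n\lambda\delta\le K^{-1/5}$. Also $r^L\le K^{-3}$.

Draw independent $X_1,\dots,X_n\sim\mathcal Q$ and query $f$ at them. Then perform $n$ runs, which share these points and are otherwise independent. Each run proceeds as follows.

1. Draw $Z_0\sim\gamma$.
2. For $i=1,\dots,n$, draw a fresh pair $(\rho,\omega)$, a vector $\xi\sim\gamma$, and a sign $s$ with mean $\omega f(X_i)$. Set
$$A=\rho Z_{i-1}+\sqrt{1-\rho^2}\,\xi,\qquad Z_i=Z_{i-1}+\rho\big(T_{sV(X_i)}(A)-A\big).$$
3. With fresh $(\rho,\omega,\xi)$, record $Y=\omega f(\rho Z_n+\sqrt{1-\rho^2}\,\xi)$.

Output $M\bar Y$, where $\bar Y$ is the average over the runs. This uses $2n\le C\epsilon^{-10/3}K^{2/3}L^{8/3}$ queries. When the $X_i$ are averaged out, a single run is a Markov chain.

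**One step.** Write a step as $Z\to Z'$, and let $A'=T_{sV(X)}(A)$. Define a *reference law* by taking $Z\sim\gamma$ and making $s$ an independent uniform sign. Let $e_m(z)=e^{\langle m,z\rangle-|m|^2/2}$ for $m\in\mathbb R^d$. The actual step started from $\mathcal N(m,I)$ has density
$$e_m(Z)\,\big(1+s\omega f(X)\big)\tag{5}$$
with respect to the reference law.

Under the reference law, given $(\rho,\omega)$, the vector $Z-\rho A\sim\mathcal N(0,(1-\rho^2)I)$ is independent of $(A,X,s)$. Moreover $A'\sim\gamma$ and $Z'=\rho A'+(Z-\rho A)$. So $(A',Z')$ is a $\rho$-correlated standard Gaussian pair, and $(X,s)$ is independent of $Z'$ given $A'$.

Let $\varphi(a)=\mathbb E_{\rm ref}[sf(X)\mid A'=a]$. Then $|\varphi|\le1$ and $w_\gamma(\varphi)=\mathbb E_{\rm ref}[sf(X)A']=\mu$. The previous paragraph and Lemma B.1 give
$$\mathbb E_{\rm ref}[s\omega f(X)\mid Z']=R\varphi(Z'),\qquad\mathbb E_{\rm ref}\langle\theta,Z'-Z\rangle^2\le2r^2\delta^2|\theta|^2.\tag{6}$$

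Let $|m|\le\zeta$. We make three replacements and bound the $L^1$ cost of each.

- Replace $e_m(Z)$ by $e_m(Z')$ in (5). Since $|e^x-e^y|\le|x-y|(e^x+e^y)/2$, Cauchy–Schwarz and (6) bound the cost by $C\zeta r\delta$. The $Z'$-marginal now has $\gamma$-density $e_m(1+R\varphi)$.
- Replace $R\varphi$ by $\lambda\langle\mu,\cdot\rangle$. By Lemma B.2, this costs at most $CK^{-3}$.
- Replace $e_m(1+\lambda\langle\mu,\cdot\rangle)$ by $e_{m+\lambda\mu}$. Expanding $e_{m+v}/e_m=e^{\langle v,z\rangle-\langle m,v\rangle-|v|^2/2}$ bounds the cost by $C(\zeta\lambda\delta+\lambda^2\delta^2)\le C\zeta r\delta$.

Let $m_i=i\lambda\mu$, and let $h_i$ be the $\gamma$-density after one step from $\mathcal N(m_{i-1},I)$. We have shown that
$$\|h_i-e_{m_i}\|_1\le C(\zeta r\delta+K^{-3}),\qquad1\le i\le n.\tag{7}$$

**The whole path.** For the analysis only, put $q_i=\min(e_{m_i},2)$, and let the run survive step $i$ with probability $\min(1,q_i/h_i)(Z_i)$. Let $I_i$ indicate survival through step $i$, with $I_0=1$.

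By induction, $Z_i$ has sub-probability density at most $q_i$ on $\{I_i=1\}$. Indeed, just before the $i$th survival test its density is at most $h_i$. The mass lost at that test is at most
$$\|h_i-e_{m_i}\|_1+\mathbb P_{\mathcal N(m_i,I)}(e_{m_i}>2),$$
and the last term is at most $e^{-1/(8\zeta^2)}\le K^{-3}$. So (7) gives
$$\tau:=\mathbb P(I_n=0)\le C(n^2\lambda r\delta^2+nK^{-3}).\tag{8}$$

**The drift.** Let $D_i=\langle w,Z_i-Z_{i-1}\rangle$. The surviving density and the second factor in (5) are both at most 2. So (6) gives $\mathbb E[I_{i-1}D_i^2]\le8r^2\delta^2$.

Given the past of the run, $D_i$ has mean $\beta(Z_{i-1})$, where $\beta=\mathbb E[\rho\,O_\rho(\beta_0+\omega\beta_1)]$ and
$$\beta_0(a)=\mathbb E_{\rm ref}\langle w,T_{sV}(a)-a\rangle,\qquad\beta_1(a)=\mathbb E_{\rm ref}\big[sf(X)\langle w,T_{sV}(a)-a\rangle\big].$$
By Lemma B.1, both functions have $L^2(\gamma)$ norm at most $\sqrt2\,\delta$. Their means are $0$ and $\langle w,\mu\rangle$. Since $O_\rho$ contracts centered functions by $|\rho|$, we get $\|\beta-\lambda\langle w,\mu\rangle\|_2\le3r^2\delta$. Splitting into martingale and drift parts yields
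$$\mathbb E\Big|\sum_{i=1}^nI_{i-1}\big(D_i-\lambda\langle w,\mu\rangle\big)\Big|\le3\sqrt n\,r\delta+6nr^2\delta.\tag{9}$$

**The total error.** Let $F=Rf$. Then $|F|\le1$, $\mathbb E_\gamma F=0$ and $\|F-\lambda\langle w,\cdot\rangle\|_2\le K^{-3}$. Put $t_0=n\lambda^2\langle w,\mu\rangle$, which has absolute value at most 1. We use (9) and the density bound on $\{I_n=1\}$, and boundedness on its complement. This gives
$$\mathbb E|F(Z_n)-F(Z_0)-t_0|\le3\tau+3K^{-3}+3\lambda\sqrt n\,r\delta+6\lambda nr^2\delta.$$

Given the path and the $X_i$, the mean of $Y$ is $F(Z_n)$. Also, $F(Z_0)$ is centered and independent of the $X_i$. By Jensen's inequality, the same bound holds for $\mathbb E\big|\mathbb E[Y\mid X_1,\dots,X_n]-t_0\big|$. Given the $X_i$, the runs are independent, so averaging them adds an error of at most $n^{-1/2}$.

Multiplying by $M$ and using (8), we obtain
$$\mathbb E\big|M\bar Y-2K\langle w,\mu\rangle\big|\le C\Big(\frac{nL}{\epsilon^2K}+\frac1{K^2\lambda^2}+\frac L{\epsilon\sqrt n}+\frac{Lr}\epsilon+\frac K{n^{3/2}\lambda^2}\Big).$$
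The first three terms are at most $K^{-1/5}\le\epsilon$. The last two are at most $\epsilon$ by the choice of $r$ and $n$. Together with (4), this proves the upper bound. ∎

### B.4 Proof of the lower bounds in Theorem 4.2

**Lemma B.3.** *Let $\Gamma,\Gamma'\succeq I/2$ be finite covariance matrices whose entries differ by at most $\varrho$, and let $n\varrho\le1/4$. An algorithm adaptively reads $n$ coordinates of a centered Gaussian vector. The Kullback–Leibler divergence of its transcript under $\Gamma'$ from its transcript under $\Gamma$ is at most $4n^3\varrho^2$. For a non-adaptive algorithm it is at most $2n^2\varrho^2$.*

*Proof.* Fix the algorithm's randomness. We may assume that it reads $n$ distinct coordinates, adding independent dummy coordinates if necessary. Let $y$ be the answers. Let $JJ^\top$ and $J'J'^\top$ be the Cholesky factorizations of the two principal submatrices, taken in query order.

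Put $B=J^{-1}J'$ and $\xi=J'^{-1}y$. Row $j$ of the lower triangular matrix $B$ is determined by the first $j-1$ answers. Under $\Gamma'$, the $\xi_j$ are the standardized innovations, so they are independent standard normals.

Given the past, $(J^{-1}y)_j$ has law $\mathcal N(0,1)$ under $\Gamma$ and law $\mathcal N(\sum_{i<j}B_{ji}\xi_i,B_{jj}^2)$ under $\Gamma'$. With $\chi(x)=x-1-\log x$, the chain rule gives
$$\mathrm{KL}=\frac12\,\mathbb E_{\Gamma'}\sum_j\Big[\Big(\sum_{i<j}B_{ji}\xi_i\Big)^2+\chi(B_{jj}^2)\Big].$$
Since $\|J^{-1}\|_{\rm op}^2\le2$, every transcript satisfies $\|BB^\top-I\|_F\le2n\varrho\le1/2$. Using $\chi(x)\le(x-1)^2$ for $x\ge1/2$, we get
$$\sum_{i<j}B_{ji}^2+\sum_j\chi(B_{jj}^2)=\operatorname{tr}(BB^\top)-n-\log\det(BB^\top)\le4n^2\varrho^2 .$$
Cauchy–Schwarz now gives $\mathrm{KL}\le2n^2\varrho^2\,\mathbb E(|\xi|^2+1)\le4n^3\varrho^2$. Without adaptivity $B$ is fixed, and $\mathrm{KL}$ is half the left side of the last display. ∎

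Let $K=K_{100\epsilon}(\mathcal Q)/2$. We may assume that $K\ge C_1\epsilon^{-4}$ with $C_1$ large, since otherwise both lower bounds follow from $N_\epsilon\ge c\epsilon^{-2}$.

We (1) obtain a dual witness for the index, (2) trim it, (3) turn it into two random models with different mean fidelity, and (4) apply Lemma B.3.

**A dual witness.** Let $\mathcal U$ consist of the maps $u\in L^\infty(\mathcal Q;\mathbb R^d)$ such that $u(x)u(x)^\top\preceq\Lambda$ almost everywhere, for some $\Lambda\succeq0$ with $\operatorname{tr}\Lambda\le1$. This set is convex and bounded. It is weak-* closed: along a convergent sequence, pass to a subsequence on which the matrices converge. Hence it is weak-* compact.

The set $\mathcal U$ contains every map $g(x)\theta$ with $|g|\le1$ and $|\theta|\le1$. So $\max_{u\in\mathcal U}\mathbb E\langle u,Y\rangle\ge\|Y\|_*$ for every integrable $Y=Y(X)$. The vectors $\mathbb E[SG\mid X]$ form a convex set, because couplings can be mixed. Since $K$ is not $100\epsilon$-admissible, the minimax theorem gives $u\in\mathcal U$ with
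$$\alpha:=\mathbb E\langle u(X),X\rangle\ \ge\ 100\epsilon+K\sup_{\text{couplings}}\mathbb E|\langle u(X),G\rangle|.$$
Modify $u$ on a null set so that $uu^\top\preceq\Lambda$ everywhere. Put $h=\alpha/K$, which bounds the supremum, and $t=\alpha/100\ge\epsilon$.

**Removing large eigenvalues.** The independent coupling gives $\mathbb E|u|^2\le\mathbb E|u|\le2h$. Let $\Pi$ project onto the eigenspaces of $\Lambda$ with eigenvalue at most $t^2$. Then $I-\Pi$ has rank at most $t^{-2}$, so
$$\mathbb E\langle(I-\Pi)u,X\rangle\le\sqrt{2h}/t\le t .$$
The vector $\Pi G$ is the average of the two standard Gaussian vectors $G$ and $(2\Pi-I)G$. So we may replace $(u,\Lambda)$ by $(\Pi u,\Pi\Lambda\Pi)$ and keep the bound $h$ on the supremum. Now $\mathbb E\langle u,X\rangle\ge\alpha-t$ and $\operatorname{tr}\Lambda^2\le t^2$. Write $u=\Lambda^{1/2}v$ with $|v|\le1$.

**Two weakly correlated regions.** Apply Kantorovich duality [20, Theorem 5.10] to the laws of $u(X)$ and $G$, with cost $-|\langle\cdot,\cdot\rangle|$. It gives functions $\phi,\psi$ with
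$$|\langle u(x),z\rangle|\le\phi(x)+\psi(z)\quad\text{for all }x,z,\qquad\mathbb E_{\mathcal Q}\phi+\mathbb E_\gamma\psi\le2h.$$
After moving a constant from one to the other, both are nonnegative.

Let $D$ be the union of $\{d\mathcal Q/d\gamma>\epsilon^{-2}\}$ and a $\gamma$-null set carrying the singular part of $\mathcal Q$. Then $\gamma(D)\le\epsilon^2$, and $\mathcal Q\le\epsilon^{-2}\gamma$ outside $D$. Define the disjoint sets
$$E_1=\{x\in D:\phi(x)\le2h/t^2\},\qquad E_2=\{z\notin D:\psi(z)\le2h/t^2,\ z^\top\Lambda z\le2\}.$$

The complement of $D$ contributes at most $\mathbb E_{\mathcal Q}[(\phi+\psi)\mathbf 1_{D^c}]\le2h\epsilon^{-2}\le t$ to $\mathbb E|\langle u,X\rangle|$. The set $\{\phi>2h/t^2\}$ has $\mathcal Q$-mass at most $t^2$ and contributes at most $t$, since $\mathbb E\langle u,X\rangle^2\le1$. Hence
$$\mathbb E[\mathbf 1_{E_1}\langle u,X\rangle]\ge\alpha-3t.\tag{10}$$

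Let $Z\sim\gamma$ be independent of $X$. The variable $Z^\top\Lambda Z$ has mean at most 1 and variance at most $2t^2$. So $\gamma(E_2^c)\le\epsilon^2+t^2+2t^2\le4t^2$, and Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{E_2^c}Z^\top\Lambda Z]\le9t^2$.

For vector-valued maps $g_1,g_2$, applying (1) to each coordinate gives
$$\big|\mathbb E[\langle g_1(X),g_2(Z)\rangle\langle X,Z\rangle]\big|\le\|g_1\|_{L^2(\mathcal Q)}\|g_2\|_{L^2(\gamma)}.\tag{11}$$
For $g_1=\mathbf 1_{E_1}v$ and $g_2(z)=\Lambda^{1/2}z$, this expectation is the left side of (10). By (11), restricting $g_2$ to $E_2$ leaves at least $\alpha-6t$.

The maps $v$ on $E_1$ and $z\mapsto\Lambda^{1/2}z/\sqrt2$ on $E_2$ take values in the unit ball. Partition $E_1$ and $E_2$ into finitely many cells on which these maps are nearly constant. Let $p$ equal, on cell $j$, the value $p_j$ of the relevant map at one point of that cell. For a fine enough partition, (11) gives
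$$\mathbb E\big[\mathbf 1_{E_1}(X)\mathbf 1_{E_2}(Z)\langle p(X),p(Z)\rangle\langle X,Z\rangle\big]\ge\alpha/2.\tag{12}$$
For cells $j,k$ in different regions,
$$|\langle p_j,p_k\rangle|\le\varrho:=\frac{4h}{t^2}=\frac{4\cdot10^4}{K\alpha}\le\epsilon.\tag{13}$$

**Two random models.** Let $\kappa=\operatorname{arcsinh}(1/2)$. Form the matrix with entries $\sinh(\kappa\langle p_j,p_k\rangle)$ within a region and $\sin(\kappa\langle p_j,p_k\rangle)$ across regions. It is the Gram matrix of the vectors
$$\bigoplus_{l\ge0}(\pm1)^l\sqrt{\kappa^{2l+1}/(2l+1)!}\ \,p_j^{\otimes(2l+1)},$$
where the sign depends on the region. Its diagonal entries are at most $1/2$. Raise them to 1 to get $\Gamma'\succeq I/2$. Set the entries across regions to zero to get $\Gamma\succeq I/2$. By (13), the entries of $\Gamma$ and $\Gamma'$ differ by at most $\varrho$.

Draw a centered Gaussian vector $(y_j)$ with covariance $\Gamma$ or $\Gamma'$. Set $f=\operatorname{sign}y_j$ on cell $j$, and $f=0$ elsewhere. Within each region, the two laws of $f$ agree. For $x\in E_1$ and $z\in E_2$, the arcsine formula gives
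$$\mathbb E_\Gamma[f(x)f(z)]=0,\qquad\mathbb E_{\Gamma'}[f(x)f(z)]=\frac{2\kappa}\pi\langle p(x),p(z)\rangle .$$

**The gap in fidelity.** The loss (2) is a quadratic form in $f$. Only the cross terms between $f_1=f\mathbf 1_{E_1}$ and $f_2=f\mathbf 1_{E_2}$ can have different means under the two laws, and under $\Gamma$ they have mean zero. The term $\mathbb E_{\mathcal Q}f^2$ has no cross term. Under $\Gamma'$, the others are bounded as follows.

- Four cross terms contain $\mathbb E_\gamma f_1$ or $w_\gamma(f_1)$. Both have size at most $\gamma(D)^{1/2}\le\epsilon$, so these terms total at most $8\epsilon$.
- The term $-2\,\mathbb E_\gamma f_2\,\mathbb E_{\mathcal Q}f_1$ has mean of size at most $2\varrho\le2\epsilon$.
- By (12), the term $-2\langle w_\gamma(f_2),w_{\mathcal Q}(f_1)\rangle$ has mean at most $-2\kappa\alpha/\pi\le-0.3\alpha$.

Since $\alpha\ge100\epsilon$, the two means of $\mathcal L$ differ by at least $0.2\alpha$.

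Take an $\epsilon$-accurate algorithm with $n$ queries, and clip its output to $[0,4]$. Its mean outputs differ by at least $0.18\alpha$, so its two transcript laws are at total variation distance at least $\alpha/25$. Each query can be answered by reading at most one $y_j$.

If $n\varrho>1/4$, then $n\ge cK\epsilon$, which implies both bounds. Otherwise, Pinsker's inequality and Lemma B.3 give $n^3\varrho^2\ge c\alpha^2$. By (13), this means $n\ge c(\epsilon^2K)^{2/3}$. For a non-adaptive algorithm they give $n^2\varrho^2\ge c\alpha^2$, so $n\ge c\epsilon^2K$. ∎

### B.5 Proof of Corollary 4.4

**Upper bound.** The fit at width $\sigma$ has intercept $\mathbb E_\gamma f(\sigma\,\cdot)$ and slope $\sigma^{-1}w_\gamma(f(\sigma\,\cdot))$. So Theorem 4.1 estimates $\mathcal L_\sigma$ with $CK_{c\epsilon}(\mathcal Q)^2\epsilon^{-2}$ queries.

The logarithmic derivative in $\sigma$ of the density of $\mathcal N(0,\sigma^2I)$ has $L^2$ norm $\sqrt{2d}/\sigma$. By (1), the intercept, the slope and $\mathcal L_\sigma$ are therefore $C\sqrt d$-Lipschitz on $[1/2,2]$. Take a grid of $C\sqrt d/\epsilon$ widths, compute the median of $C\log(d/\epsilon)$ estimates at each, and return the width with the smallest median.

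**Lower bound.** Fix a large constant $C_2$. Choose $\sigma_*$ uniformly from $\Omega(\sqrt d)$ points of $[1,2]$ spaced $5C_2/\sqrt d$ apart. Let $f(z)=\operatorname{sign}z_1$ on $\{\pm1\}^d$ and on the shell $\big||z|-\sigma_*\sqrt d\big|\le C_2$, and let $f=0$ elsewhere.

By symmetry, the intercept is zero and the slope is $a_\sigma e_1$ for a scalar $a_\sigma$. Hence $\mathcal L_\sigma=(1-a_\sigma)^2$. Concentration of the Gaussian norm gives $|a_{\sigma_*}-\sqrt{2/\pi}/\sigma_*|\le0.01$. It also gives $|a_\sigma|\le0.01$ whenever $|\sigma-\sigma_*|\ge2C_2/\sqrt d$.

The loss is thus below $0.4$ at $\sigma_*$ and above $0.9$ at all such distant widths. An $\epsilon$-optimal width therefore identifies $\sigma_*$. The candidate shells are disjoint and each query tests at most one of them, so $\Omega(\sqrt d)$ queries are needed. ∎
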